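# Continual Learning and Lifting Makes Linear Koopman MPC Converge to Nonlinear MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based Model Predictive Control (MPC) replaces nonlinear dynamics by a lifted linear model with a constant input matrix. Such controllers can make simulated legged robots walk when the dataset and the latent dimension grow together. Yet these models cannot become accurate outside a narrow class of plants. We prove that the controller can converge although the model does not. The key is to place the MPC cost on products of the tracking error with orthonormal features of the starting state. Least squares then writes the Fourier coefficients of the state-dependent input Jacobian into the constant input matrix, and the quadratic program sums the series. For every measurable plant run with Gaussian input dither, including plants with rigid impacts, the closed loop approaches that of a nonlinear MPC which satisfies its optimality conditions exactly. Convergence is in total variation, averaged over rounds. An exponential reweighting of the cost approaches globally optimal plans. For Lipschitz, strongly convex problems, the sample complexity is optimal among all learners up to logarithmic factors.

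## 1 Introduction

Legged robots are hard to control because the effect of a joint command depends on posture, heading and contact. Nonlinear MPC (NMPC) accounts for this dependence by solving a nonconvex program at every step. Koopman-based MPC instead fits linear dynamics in a latent space and solves a quadratic program (QP) with a fixed Hessian (Korda and Mezić, 2018).

Li et al. (2025) made the second approach work on simulated quadrupeds and humanoids. Their Incremental Koopman algorithm alternates between collecting data with the current MPC and retraining a larger model. They attribute its success to convergence of the model to the true dynamics.

That explanation cannot hold in general. Shang et al. (2026) show that a lifted linear model, even an infinite-dimensional one, is exact only if all future states are affine in the inputs with state-independent gains. The usual remedy is a bilinear model (Bruder et al., 2021), which gives up the fixed QP. The difference can be large: in a cart-pole swing-up ablation, Abuduweili and Liu (2026) report 6% success with a linear input term and 95% with a bilinear one.

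These results concern models, and they leave open the question behind the work of Li et al. Can continual learning and lifting drive a *linear* MPC to the behavior of the *nonlinear* one? We show that it can. Our contributions are as follows.

1. We give a lift for which the least-squares input matrix, although constant, makes the QP recover the state-dependent gradient of the nonlinear cost (Theorem 1).
2. We prove a finite-sample guarantee on the controller's own trajectories, and deduce closed-loop convergence to NMPC for every plant (Theorems 2 and 3). We assume no invariant subspace, continuity or small model error.
3. We obtain a minimax-optimal rate for regular problems (Theorem 4). We also show that a comparable guarantee fails when the cost is placed on the physical state alone.

## 2 Problem Formulation

### 2.1 Preliminary: Koopman Predictors and Linear MPC

Let $s\in\mathbb R^d$ be the state, which may include the time and the reference. A plan $\mathbf u=(u_0,\dots,u_{H-1})$ has inputs $u_j\in\mathbb R^{m'}$ and dimension $p=Hm'$. It lies in $\mathcal U=[u_{\min},u_{\max}]^H$, a box with nonempty interior, scaled to fit in the unit ball.

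A lifted linear model consists of an embedding $z=g(\cdot)$, which may use the last $H$ states and inputs, and dynamics $z^+=\tilde Az+\tilde Bu$. We use models that predict a block $\psi$ of latent coordinates $H$ steps ahead by

$$\hat\psi(s,\mathbf u)=F(s)+B\mathbf u,\qquad B=[B^{(0)},\dots,B^{(H-1)}]\ \text{constant}. \tag{1}$$

Every predictor (1) comes from such a model. Take $z=(z^0,\dots,z^H)$ and $g=(\psi,0,\dots,0,F(s))$, with

$$(z^j)^+=z^{j+1}+B^{(H-1-j)}u\quad(j<H),\qquad (z^H)^+=0.$$

After $H$ steps, $z^0$ equals (1). Given $\rho\in(0,1]$, the linear MPC is

$$\pi(s)=\arg\min_{\mathbf u\in\mathcal U}\ \tfrac12\|F(s)+B\mathbf u\|^2+\tfrac\rho2\|\mathbf u\|^2. \tag{2}$$

This QP has $p$ variables and a state-independent Hessian, whatever the latent dimension.

### 2.2 Legged Robot System

The plant is an arbitrary Markov kernel $s_{t+1}\sim f(\cdot\mid s_t,u_t)$ with a fixed initial law. This covers deterministic maps with impacts and mode changes, as well as random terrain. Every command is executed with independent dither $\mathcal N(0,\sigma^2I)$, where $\sigma\in(0,1]$ may be arbitrarily small. Actuator saturation is part of $f$.

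A *controller* is a measurable map $\pi:\mathbb R^d\to\mathcal U$, whose first input is applied at each step. We write $\mathbb P^\pi$ for the law of its $T$-step closed-loop trajectory, and $\mu^\pi$ for the average law of $s_0,\dots,s_{T-1}$.

To quantify domain shift, fix a finite measure $\bar\mu$ with $\mu^\pi\le\bar\mu$ for all $\pi$, and let $\mathcal C$ be its mass. Such a measure always exists, with $\mathcal C\le(1+1/\sigma)^{m'T}$ (Lemma C.1). If the initial law and all transition laws have densities at most $c$ relative to one probability measure, we may take $\mathcal C=c$.

### 2.3 Nonlinear Model Predictive Control

The task is given by a residual vector $y$, a measurable function of an $H$-step window with $\|y\|\le1$. For tracking, $y$ stacks the weighted state errors, clipped and rescaled. Let $\bar y(s,\mathbf u)$ be its mean when $\mathbf u+\sigma\xi$ is executed from $s$, with $\xi\sim\mathcal N(0,I_p)$. NMPC minimizes

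$$V(s,\mathbf u)=\tfrac12\|\bar y(s,\mathbf u)\|^2+\tfrac\rho2\|\mathbf u\|^2 \tag{3}$$

over $\mathcal U$. Since $\bar y$ is a Gaussian convolution, it is smooth in $\mathbf u$, with Jacobian

$$J(s,\mathbf u)=\sigma^{-1}\,\mathbb E[y\xi^\top\mid s,\mathbf u]. \tag{4}$$

The optimality residual is $r(s,\mathbf u)=\operatorname{dist}(-\nabla V(s,\mathbf u),N_{\mathcal U}(\mathbf u))$, where $N_{\mathcal U}$ is the normal cone and gradients are taken in $\mathbf u$. Its zeros are the KKT points of (3).

## 3 Whitened Incremental Koopman Algorithm

### 3.1 Initialization and Increment of Data

We start from any controller $\pi_0$ and any nominal plan $v_1:\mathbb R^d\to\mathcal U$. Write $\mu_j=\mu^{\pi_j}$. Round $k$ draws $m_k\ge2$ independent start states from the replay distribution

$$\nu_k=\frac1k\sum_{j<k}\mu_j .$$

From each start state $s_i$, it executes the two plans $v_k(s_i)\pm\sigma\xi_i$ and records the residuals $y_i^\pm$.

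### 3.2 Training with Given Data

Choose a dictionary of at most $n_k$ functions in $L_2(\nu_k)$. It may be, for instance, the last layer of a network trained in earlier rounds. Orthonormalize it on the start states, dropping dependent elements, to obtain $\phi$. The latent coordinates that carry the cost are

$$\psi=\phi(s)\otimes y,$$

where $s$ is the state at the start of the window. We fit them by ordinary least squares:

$$\min_{\Theta,B}\ \sum_{i,\pm}\big\|\phi(s_i)\otimes y_i^\pm-\Theta\phi(s_i)\mp\sigma B\xi_i\big\|^2. \tag{5}$$

The result $\hat\psi=\Theta\phi(s)+B(\mathbf u-v_k(s))$ has the form (1). When $v_k$ lies in the span of $\phi$, (5) is the usual regression of $\psi$ on $(\phi(s),\mathbf u)$.

### 3.3 Continual Learning and Lifting

The controller $\pi_k$ is the linear MPC (2) of this model. We then set

$$v_{k+1}=(1-\alpha)v_k+\alpha\pi_k,\qquad \alpha=\rho\sigma^2/8,$$

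and enlarge the dictionary and the batch.

The loop differs from that of Li et al. in three ways. The cost is placed on $\psi$. Old start states are replayed with fresh rollouts. The collector moves gradually toward the newest controller. As in their work, training is only prediction and control is only a QP.

### 3.4 Theoretical Analysis

We first describe a single round with unlimited data. Let $\phi$ be orthonormal in $L_2(\nu)$, and let $\mathcal P$ be the orthogonal projection onto its span, applied entrywise. Regard $\bar y$, $J$ and $\gamma=J^\top\bar y$ as functions of $s$, evaluated at $\mathbf u=v(s)$. The function $\gamma$ is the true gradient of the tracking term in (3).

**Theorem 1.** *In the population version of (5), the block of $B$ belonging to $\phi_i$ is $B_i=\mathbb E_\nu[\phi_iJ]$, and*

$$\nabla\tfrac12\|\hat\psi(s,\mathbf u)\|^2=\mathcal P\big[(\mathcal PJ)^\top\bar y\big](s)+\mathbb E_\nu\big[(\mathcal PJ)^\top(\mathcal PJ)\big]\,(\mathbf u-v(s)). \tag{6}$$

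Equation (6) separates the roles of the two increments. Lifting sends the first term to $\gamma$. The second term contains an averaged curvature, which is generally wrong at each individual state. Continual learning removes that term by sending $\pi-v$ to zero.

For round $k$, define the sum of the projection and sampling errors by

$$\varepsilon_k^2=\eta_k^2+\frac{p(n_k+p)\ln m_k}{m_k},\qquad \eta_k^2=\mathbb E\big[\|J-\mathcal PJ\|_{\nu_k}^2+\|\gamma-\mathcal P\gamma\|_{\nu_k}^2\big].$$

Here $v=v_k$, $\mathcal P$ projects onto the dictionary of round $k$, and matrix-valued functions carry the Frobenius norm.

**Theorem 2.** *There is an absolute constant $C$ such that, for every plant and every sequence of dictionaries,*

$$\frac1K\sum_{k=1}^K\mathbb E\int r(s,\pi_k(s))^2\,d\mu_k\ \le\ \frac{C}{\rho^2\sigma^6}\left(\frac{\mathcal C}{K}+\sqrt{\frac{\mathcal C}{K^2}\sum_{k=1}^Kk\,\varepsilon_k^2}\right). \tag{7}$$

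Each controller in (7) is evaluated on its own closed-loop states. The right side tends to zero whenever $\varepsilon_k\to0$. If $\sum_kk\varepsilon_k^2<\infty$, the integrals on the left are summable in expectation, so they tend to zero almost surely.

One schedule works for all plants. The *dyadic dictionary* of level $l$ consists of the indicators of the cubes of side $2^{-l}$ that tile $[-l,l)^d$, together with the indicator of the complement.

**Theorem 3.** *Assume that 1) $v_1$ is constant; 2) the dictionaries are dyadic, with nondecreasing levels that tend to infinity; 3) $n_k\ln m_k/m_k\to0$.*

*(a) For every plant there are controllers $\pi_k^\star$ such that $\pi_k^\star(s)$ is an exact KKT point of (3) at every $s$, and*

$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{TV}\big(\mathbb P^{\pi_k},\mathbb P^{\pi_k^\star}\big)\to0 .$$

*(b) Let the plant be deterministic, and let $\ell(s,\mathbf u)\in[0,1]$ be any measurable cost of the undithered window. Suppose a controller $\mathbf u^\star$ satisfies, for $\bar\mu$-almost every $s$ and every $\delta>0$,*

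$$\operatorname*{ess\,inf}_{\mathbf u\in\mathcal U,\ \|\mathbf u-\mathbf u^\star(s)\|\ge\delta}\ell(s,\mathbf u)>\operatorname*{ess\,inf}_{\mathbf u\in\mathcal U}\ell(s,\mathbf u).$$

*Use the scalar residual $y=1-\tfrac12\mathbf 1_{\mathcal U}(\tilde{\mathbf u})\,e^{-\ell(s,\tilde{\mathbf u})/\lambda}$, where $\tilde{\mathbf u}$ is the executed plan. Then for every $\epsilon>0$ there are $\lambda,\rho>0$ such that*

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{TV}\big(\mathbb P^{\pi_k},\mathbb P^{\mathbf u^\star}\big)\le\epsilon .$$

The condition in (b) holds, for example, if $\ell(s,\cdot)$ is continuous with a unique global minimizer. Total variation controls the probability of falling, the expected survival time and every other bounded statistic of the trajectory.

**Theorem 4.** *Assume that 1) all rounds sample from one distribution $\nu$ on $[0,1]^d$; 2) $\bar y$ and $J$ are 1-Lipschitz in $s$; 3) $V(s,\cdot)$ is $\varkappa$-strongly convex on $\mathcal U$.*

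*(a) Use $N$ rollouts in total, split evenly over $K=\lceil C'\ln N\rceil$ rounds. Take $v_1$ constant and a dictionary of $n\asymp N^{d/(d+2)}$ equal cubes. Then*

$$\mathbb E\int\Big[V(s,\pi_K(s))-\min_{\mathcal U}V(s,\cdot)\Big]d\nu\le C''N^{-2/(d+2)}\ln^2N,$$

*where $C',C''$ depend only on $d,p,\rho,\sigma,\varkappa$.*

*(b) For uniform $\nu$, $p=\rho=\sigma=1$ and $\varkappa=1/2$, every learner that uses $N$ adaptively chosen rollouts has excess cost at least $c_dN^{-2/(d+2)}$ on some plant in this class.*

Thus, on this class, no bilinear or fully nonlinear model improves the exponent. All proofs are in Appendix C.

## 4 Analytical Ablations

We answer four questions with exact one-step examples. **Q1** Must the cost be lifted? **Q2** Is relearning needed? **Q3** Is whitening needed? **Q4** Does the model become accurate?

In these examples $y$ is affine in the input. Theorem 1 still applies, since its proof uses only (4) and second moments.

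### 4.1 Ablation on Dimension Increment

Consider states $s\in\{1,\dots,n\}$ and plants $y=1+b_su$, with $b\in\{\pm1\}^n$ and $|u|\le1$. Call a predictor *self-consistent* if it is exact at the undithered input chosen by its own MPC. This is the best outcome that on-policy fitting can aim for.

**Proposition 5.** *Fix any cost observable $\psi(s,y)\in\mathbb R^D$ with $D<n$. For some $b$, no self-consistent predictor (1) is optimal at every state. If $\psi=\Phi(s)y$, then $b$ can be chosen so that every self-consistent predictor pays at least $1+1/\rho$ times the optimal cost at some state.*

*Proof.* Self-consistency and the optimality conditions of (2) give $u=\operatorname{clip}(-B^\top\psi(s,y)/\rho)$. The optimum is $u=-b_s/(1+\rho)$, with residual $y^\star=\rho/(1+\rho)$ and cost $\rho/(2+2\rho)$.

Choose $c\ne0$ with $\sum_sc_s\psi(s,y^\star)=0$, and signs with $b_sc_s=|c_s|$. Optimality would require $B^\top\psi(s,y^\star)=\rho b_s/(1+\rho)$ for all $s$. Summing against $c$ gives a contradiction.

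If $\psi=\Phi(s)y$, then $\sum_s|c_s|\,b_sB^\top\Phi(s)=0$, so $b_sB^\top\Phi(s)\le0$ at some state. Since $y\ge0$, we get $b_su\ge0$ there. Hence $y\ge1$, and the cost is at least $1/2$. ∎

The physical cost is the case $\psi=y$. It fails with only two states, however rich the encoder $F$ is. In contrast, our lift with a complete dictionary has $D=n$. Since $b_s^2=1$, (6) then equals the true gradient $b_s(1+b_su)$, and one round is optimal. This answers **Q1**.

### 4.2 Ablation on Dataset Increment

Let $y=1+su$, with $s$ uniform on $\{1,2\}$ and $v=0$. Even with unlimited data and a complete dictionary, (6) gives $\pi(s)=-s/(5/2+\rho)$. The optimum is $-s/(s^2+\rho)$. A single fit therefore does not suffice, which answers **Q2**.

### 4.3 Ablation on Whitening

Replace $\|\hat\psi\|^2$ by $\hat\psi^\top W\hat\psi$, with $W$ symmetric. For $y=1+(\beta^\top\phi(s))u$ and $v=0$, the fit is $\Theta=I$ and $B=\beta$. The gradient at $u=0$ is $\beta^\top W\phi(s)$, whereas the true gradient is $\beta^\top\phi(s)$. These agree for all $\beta$ only if $W=I$, which answers **Q3**.

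### 4.4 Prediction Error

Let $y=a(s)+J(s)\mathbf u$ with $\|J(s)\|_F=1$. The part of $\psi$ caused by the dither has mean square $n\sigma^2$. The best constant matrix explains only $\sigma^2\|B\|_F^2=\sigma^2\|\mathcal PJ\|_\nu^2\le\sigma^2$ of it. The explained fraction is thus at most $1/n$, and the answer to **Q4** is no. This is why our results are compatible with the known limits on lifted linear models.

## 5 Conclusion and Future Works

A constant input matrix limits what a Koopman model can predict. With a whitened product lift and continual learning, it does not prevent the resulting MPC from converging to NMPC.

The analysis requires input dither and resets to visited states, as are available in simulation. The constant $\mathcal C$ can be exponential in $T$, and Theorem 3 makes no claim of efficiency. We treat input bounds but not hard state constraints. Reusing old rollouts, removing resets and testing the lift on robots remain open.

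## Appendix A: Related Works

**Koopman Operator Theory.** Li et al. (2025) and Abuduweili et al. (2026) bound sampling and projection errors of the learned operator. Shang et al. (2026) and Heeg and Worthmann (2026) describe the limits of a constant input matrix. The closed-loop guarantees known to us require an approximate embedding (Taghieh and Park, 2026) or first-order agreement at a target (Abuduweili and Liu, 2026). Bilinear models use products of features with inputs as *regressors*. We use products of features with residuals as *targets*, which keeps the model linear.

**Control with Inaccurate Models.** Dataset aggregation gives guarantees in terms of the best prediction error in the model class (Ross and Bagnell, 2012), which does not vanish here. Iterative learning control corrects offsets but retains a bias from the model's Jacobian (Abbeel et al., 2006; Vemula et al., 2022). The closest earlier idea is modifier adaptation (Marchetti et al., 2009). It restores the plant's KKT conditions at an operating point by adding a separately estimated gradient correction. Gros and Zanon (2020) compensate for a wrong model by tuning the cost through reinforcement learning. Nath and Chou (2026) train a Koopman QP with direct control supervision. In our scheme, the correction for all states comes from the prediction loss itself.

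**Proof Techniques.** Formula (4) is standard Gaussian smoothing (Nesterov and Spokoiny, 2017), used for contact by Suh et al. (2022). The gradual update follows Kakade and Langford (2002). The constant $\mathcal C$ and its use in Section C.4 follow the coverability argument of Xie et al. (2023). Section C.2 adapts distribution-free regression analysis (Györfi et al., 2002). The exponential weight in Theorem 3(b) is that of path integral control (Williams et al., 2017). To our knowledge, the identity (6) and the resulting convergence of linear Koopman MPC are new.

## Appendix B: Algorithm

**Input:** controller $\pi_0$, nominal plan $v_1$, dictionaries and batch sizes.

For $k=1,2,\dots$:

1. Draw $m_k$ start states by running uniformly chosen earlier controllers to uniformly chosen times.
2. From each state, execute $v_k(s_i)\pm\sigma\xi_i$ and record $y_i^\pm$.
3. Orthonormalize the dictionary on these states and solve (5), taking the minimum-norm solution.
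4. Let $\pi_k$ be the MPC (2) with $F=\Theta\phi-Bv_k$.
5. Set $v_{k+1}=(1-\alpha)v_k+\alpha\pi_k$.

## Appendix C: Proof of Closed-Loop Convergence

### C.1 Preliminary

**Lemma C.1.** *For all $s$ and all $\mathbf u\in\mathcal U$,*

$$0\le V\le1,\qquad \|J\|_F\le1/\sigma,\qquad r\le2/\sigma,\qquad \|\nabla^2V\|\le4/\sigma^2 .$$

*Moreover, $\bar\mu$ can be chosen with $\mathcal C\le(1+1/\sigma)^{m'T}$.*

*Proof.* The first bound follows from the normalizations. The coordinates of $\xi$ are orthonormal, so (4) and Bessel's inequality give $\sigma^2\|J\|_F^2\le\mathbb E\|y\|^2\le1$. Hence $r\le\|\nabla V\|\le1/\sigma+\rho$.

For unit vectors $a$ and $b$,

$$|b^\top\nabla^2(a^\top\bar y)b|=\sigma^{-2}\big|\mathbb E[a^\top y\,((b^\top\xi)^2-1)]\big|\le\sqrt2/\sigma^2 .$$

Therefore $\|\nabla^2V\|\le(1+\sqrt2)/\sigma^2+\rho\le4/\sigma^2$.

Let $\bar q(u)$ be the supremum of the densities of $\mathcal N(a,\sigma^2I)$ at $u$, over commands $a$ in the box. The box has sides at most 2, so

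$$\int\bar q\le\big(1+2/(\sigma\sqrt{2\pi})\big)^{m'}\le(1+1/\sigma)^{m'} .$$

Propagate the initial law through the plant with the unnormalized input density $\bar q$. By induction, the result dominates the law of $s_t$ under every controller. Its average over $t<T$ is a valid $\bar\mu$. ∎

**Proof of Theorem 1.** The regressors $\phi(s)$ and $\xi$ are orthonormal and mutually orthogonal. Hence $\Theta\phi=\mathcal P(\phi\otimes\bar y)$ and $B=\mathbb E[\psi\xi^\top]/\sigma$. By (4), $B_i=\mathbb E_\nu[\phi_iJ]$, so $\sum_i\phi_iB_i=\mathcal PJ$.

A constant matrix commutes with $\mathcal P$, which gives

$$B^\top\Theta\phi=\mathcal P\Big[\sum_i\phi_iB_i^\top\bar y\Big]=\mathcal P\big[(\mathcal PJ)^\top\bar y\big].$$

By Parseval's identity, $B^\top B=\sum_iB_i^\top B_i=\mathbb E_\nu[(\mathcal PJ)^\top\mathcal PJ]$. The gradient in (6) is $B^\top\Theta\phi+B^\top B(\mathbf u-v)$. ∎

### C.2 Convergence of Sampling Error

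Fix a round, condition on the past and drop the index $k$. Let $\|\cdot\|_m$ be the empirical $L_2$ norm on the start states. Let $\hat{\mathcal P}$ be the empirical projection onto the dictionary. Define

$$a_i=\frac{y_i^++y_i^-}{2},\qquad X_i=\frac{(y_i^+-y_i^-)\xi_i^\top}{2\sigma},\qquad S=\frac1m\sum_i\xi_i\xi_i^\top .$$

Set $\hat J=\sum_j\phi_jB_j$ and $\hat\gamma=B^\top\Theta\phi$. Consider the events

$$\mathcal E=\{\|S-I\|\le1/2\},\qquad \mathcal G=\mathcal E\cap\{\|\hat J-J\|_m\le1/\sigma\}.$$

Define the truncated gradient error by $\zeta(s)=\min\{\sigma\|\hat\gamma(s)-\gamma(s)\|,1\}$ on $\mathcal G$, and by $\zeta\equiv1$ off $\mathcal G$.

**Lemma C.2.** *On $\mathcal G$ we have $\|B\|\le2/\sigma$. Moreover, $\mathbb E\int\zeta_k^2\,d\nu_k\le C\varepsilon_k^2$.*

*Proof.* The first claim follows from $\|B\|_F=\|\hat J\|_m$ and Lemma C.1.

*Step 1: the solution of (5).* By the parallelogram law, (5) splits into a regression of $\phi\otimes a$ on $\phi$ and a regression of $\phi\otimes(y^+-y^-)/2$ on $\sigma\xi$. The computation in Theorem 1 gives, on $\mathcal E$,

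$$\hat J=(\hat{\mathcal P}X)S^{-1},\qquad \hat\gamma=\hat{\mathcal P}(\hat J^\top a).$$

Since $\|S^{-1}\|\le2$ and $\|a_i\|\le1$,

$$\|\hat J-J\|_m\le2\|\hat{\mathcal P}X-J\|_m+\frac2\sigma\|S-I\|,$$

$$\|\hat\gamma-\gamma\|_m\le\|\hat J-J\|_m+\|\hat{\mathcal P}(J^\top a)-\gamma\|_m .$$

*Step 2: error on the sample.* Suppose that, given the start states, the variables $Z_i$ are independent with means $z(s_i)$ and second moments at most $c$. Then

$$\mathbb E\|\hat{\mathcal P}Z-z\|_m^2=\mathbb E\|\hat{\mathcal P}z-z\|_m^2+\mathbb E\|\hat{\mathcal P}(Z-z)\|_m^2\le\|z-\mathcal Pz\|_\nu^2+\frac{cn}{m}.$$

The last step holds because $\hat{\mathcal P}z$ is the best empirical approximation and $\hat{\mathcal P}$ has trace at most $n$.

Apply this to $X$, with mean $J$ and $c=p/\sigma^2$. Apply it also to $J^\top a$, with mean $\gamma$ and $c=1/\sigma^2$. Using $\mathbb E\|S-I\|_F^2=p(p+1)/m$ and averaging over the past, we obtain

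$$\sigma^2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\big(\|\hat J-J\|_m^2+\|\hat\gamma-\gamma\|_m^2\big)\Big]\le C\varepsilon^2. \tag{8}$$

Markov's inequality, applied to $\|S-I\|_F^2$ and to (8), gives $\mathbb P(\mathcal G^c)\le C\varepsilon^2$.

*Step 3: error off the sample.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension at most $D$, with probability at least $1-\delta$, every set $A$ in the class satisfies

$$\nu(A)-\hat\nu(A)\le2\sqrt{\nu(A)\,\frac{D\ln(2m+1)+\ln(4/\delta)}{m}},$$

where $\hat\nu$ is the empirical measure.

Fix a coordinate $j$. Consider the sets $\{h>t\}$, with $t\in\mathbb R$ and $h$ in the span of the dictionary and $\gamma_j$. This class has VC dimension at most $n+2$. Using $\sqrt{ab}\le(a+b)/2$ and integrating the tail, the quantity $W_j=\sup_A(\nu(A)-2\hat\nu(A))$ satisfies $\mathbb EW_j\le C(n+1)\ln m/m$.

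For $h=\hat\gamma_j-\gamma_j$,

$$\int\min\{\sigma^2h^2,1\}\,d\nu=\int_0^12t\,\nu(\sigma|h|>t)\,dt\le2\sigma^2\|h\|_m^2+2W_j .$$

Sum over the $p$ coordinates, then use (8) and the bound on $\mathbb P(\mathcal G^c)$. ∎

### C.3 Convergence of Projection Error

**Lemma C.3.** *Under assumptions 1) and 2) of Theorem 3, $\eta_k\to0$.*

*Proof.* The plan $\pi_k(s)$ depends on $s$ only through $\phi(s)$ and $v_k(s)$. The partitions are nested, so by induction $v_k$ is constant on the cells of round $k$.

Consider $G(s)=\big(J(s,\cdot),(J^\top\bar y)(s,\cdot)\big)$. This is a bounded measurable map into the separable Banach space of continuous functions on $\mathcal U$. The dyadic partitions generate the Borel sets, and $\bar\mu$ is finite. Hence there are maps $G_k$, constant on the cells of round $k$, with $\int\|G-G_k\|_\infty^2\,d\bar\mu\to0$.

The entries of $s\mapsto G_k(s)(v_k(s))$ lie in the span of the dictionary. Since $\nu_k\le\bar\mu$, we get $\eta_k^2\le\int\|G-G_k\|_\infty^2\,d\bar\mu$. ∎

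### C.4 Convergence under the Incremental Strategy

Put $\Lambda=2592/(\rho^2\sigma^6)$ and $\Delta_k(s)=V(s,v_k(s))-V(s,v_{k+1}(s))$. Write $r_k(s)=r(s,\pi_k(s))$.

**Lemma C.4.** *At every state, $r_k^2\le\Lambda(\Delta_k+2\zeta_k^2)$.*

*Proof.* Fix $s$ and $k$. If $\zeta=1$, the right side is at least $\Lambda\ge4/\sigma^2$, and Lemma C.1 applies.

Otherwise $\mathcal G$ holds, and $\delta=\hat\gamma-\gamma$ has norm $\zeta/\sigma$. Let $w=\pi-v$. The gradient of the QP objective at $\pi$ is

$$q=\nabla V(v)+\delta+(B^\top B+\rho I)w,$$

and $-q\in N_{\mathcal U}(\pi)$. Since $v\in\mathcal U$, we have $\langle q,w\rangle\le0$. Hence

$$\langle\nabla V(v),w\rangle\le-\rho\|w\|^2+\|\delta\|\|w\|\le-\tfrac34\rho\|w\|^2+\|\delta\|^2/\rho .$$

The Hessian bound and $\alpha=\rho\sigma^2/8$ give $-\Delta\le\alpha\langle\nabla V(v),w\rangle+\tfrac14\alpha\rho\|w\|^2$. Therefore

$$\frac{\rho^2\sigma^2}{16}\|w\|^2\le\Delta+\frac{\zeta^2}{8}. \tag{9}$$

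Finally, by Lemmas C.1 and C.2,

$$r\le\|\nabla V(\pi)-q\|\le9\|w\|/\sigma^2+\zeta/\sigma .$$

Thus $r^2\le162\|w\|^2/\sigma^4+2\zeta^2/\sigma^2$, and (9) completes the proof. ∎

**Proof of Theorem 2.** Let $h_k=d\mu_k/d\bar\mu\in[0,1]$ and $M_k=\sum_{j<k}h_j$, so that $M_k\bar\mu=k\nu_k$. Fix $\tau>0$ and a state.

The rounds with $M_k<\tau$ form an initial segment. On it, the $h_k$ sum to at most $\tau+1$, and $r_k^2\le\Lambda$. The remaining rounds are consecutive, so their $\Delta_k$ telescope to at most 1. Lemma C.4 then gives

$$\sum_{k=1}^Kh_kr_k^2\le\Lambda\Big(\tau+2+\frac2\tau\sum_{k=1}^KM_k\zeta_k^2\Big).$$

Integrate against $\bar\mu$, take expectations and apply Lemma C.2:

$$\sum_{k=1}^K\mathbb E\int r_k^2\,d\mu_k\le\Lambda\Big(\mathcal C(\tau+2)+\frac C\tau\sum_{k=1}^Kk\varepsilon_k^2\Big).$$

Minimizing over $\tau$ proves (7). ∎

**Proof of Theorem 3.** For any controllers $\pi$ and $\pi'$, the chain rule for relative entropy and Pinsker's inequality give

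$$\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'})^2\le\frac{T}{4\sigma^2}\int\|\pi-\pi'\|^2\,d\mu^\pi. \tag{10}$$

(a) Define $\tilde r(s,\mathbf u)=\|\mathbf u-\operatorname{Proj}_{\mathcal U}(\mathbf u-\nabla V)\|$. This function is measurable in $s$ and continuous in $\mathbf u$. It is at most $r$, because projection is nonexpansive. Its zero set $\mathcal Z(s)$ is the nonempty compact set of KKT points. Let $\pi_k^\star(s)$ be a measurable choice of a point of $\mathcal Z(s)$ nearest to $\pi_k(s)$.

For $\delta>0$, let $\omega_\delta(s)$ be the infimum of $\tilde r(s,\cdot)$ over plans at distance at least $\delta$ from $\mathcal Z(s)$. Compactness gives $\omega_\delta(s)>0$. Since $\mathcal U$ has diameter at most 2, for every $a>0$,

$$\int\|\pi_k-\pi_k^\star\|^2\,d\mu_k\le\delta^2+4\bar\mu(\omega_\delta<a)+\frac4{a^2}\int r_k^2\,d\mu_k .$$

Lemma C.3 and assumption 3) give $\varepsilon_k\to0$. Average over $k$ and apply Theorem 2. Letting $K\to\infty$, then $a\to0$, then $\delta\to0$ yields

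$$\frac1K\sum_{k=1}^K\mathbb E\int\|\pi_k-\pi_k^\star\|^2\,d\mu_k\to0. \tag{11}$$

Now apply (10) and Jensen's inequality.

(b) Here $\bar y=1-Z\ge1/2$, where

$$Z(s,\mathbf u)=\frac12\int_{\mathcal U}e^{-\ell(s,\tilde{\mathbf u})/\lambda}\,\mathcal N(\tilde{\mathbf u};\mathbf u,\sigma^2I)\,d\tilde{\mathbf u}.$$

Since $\ell\le1$, there is $Z_\lambda>0$ with $Z\ge Z_\lambda$ on $\mathbb R^d\times\mathcal U$. Let $b(s,\mathbf u)\in\mathcal U$ be the mean of the normalized integrand. Then $\nabla Z=Z(b-\mathbf u)/\sigma^2$.

At a KKT point,

$$0\le\langle\nabla V,b-\mathbf u\rangle=-\bar yZ\|b-\mathbf u\|^2/\sigma^2+\rho\langle\mathbf u,b-\mathbf u\rangle .$$

Take $\lambda\le1$ and $\rho=\lambda Z_\lambda$. Every KKT point then satisfies $\|b-\mathbf u\|\le2\lambda$.

Fix a state satisfying the hypothesis and $\delta>0$. Let $\ell_0$ be the essential infimum of $\ell(s,\cdot)$. Choose $c>0$ such that $\ell\ge\ell_0+2c$ almost everywhere outside the $\delta$-ball around $\mathbf u^\star(s)$. The Gaussian factor varies by at most $e^{2/\sigma^2}$ on $\mathcal U\times\mathcal U$. So the normalized integrand has mass at most

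$$e^{2/\sigma^2-c/\lambda}\,\frac{\operatorname{vol}\mathcal U}{\operatorname{vol}\{\ell\le\ell_0+c\}}$$

outside that ball. Hence $b\to\mathbf u^\star(s)$ as $\lambda\to0$, uniformly in $\mathbf u$.

By dominated convergence,

$$\int\sup_{\mathbf u\in\mathcal Z(s)}\|\mathbf u-\mathbf u^\star(s)\|^2\,d\bar\mu\to0\qquad(\lambda\to0).$$

Fix $\lambda$ small enough. Combining this limit with $\mu_k\le\bar\mu$, (11) and (10) proves the claim. ∎

### C.5 Optimal Convergence Rate

**Proof of Theorem 4.** (a) At a fixed state, write $D(\mathbf u)=V(\mathbf u)-\min_{\mathcal U}V$. Strong convexity and Lemma C.4 give

$$D(\pi_k)\le\frac{r_k^2}{2\varkappa}\le\frac{\Lambda}{2\varkappa}(\Delta_k+2\zeta_k^2).$$

Convexity gives $V(v_k)-V(\pi_k)\le\Delta_k/\alpha$. With $C_1=1/\alpha+\Lambda/(2\varkappa)$, it follows that $D(v_k)\le C_1(\Delta_k+2\zeta_k^2)$. Since $\Delta_k=D(v_k)-D(v_{k+1})$,

$$D(v_{k+1})\le(1-1/C_1)D(v_k)+2\zeta_k^2,\qquad D(\pi_k)\le C_1\big(D(v_k)+2\zeta_k^2\big).$$

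Each $v_k$ is constant on the cubes, so the Lipschitz assumption gives $\eta_k^2=O(n^{-2/d})$. With $m=\lfloor N/(2K)\rfloor$, Lemma C.2 yields

$$\mathbb E\int D(\pi_K)\,d\nu=O\Big(e^{-K/C_1}+n^{-2/d}+\frac{n\ln m}{m}\Big).$$

Take $K=\lceil C_1\ln N\rceil$ and $n\asymp N^{d/(d+2)}$.

(b) We use Assouad's method with $\mathcal U=[-1,1]$. Divide $[0,1]^d$ into cubes $Q_i$ of side $h=1/\lceil(2N)^{1/(d+2)}\rceil$. For signs $\omega$, let

$$a_\omega(s)=\sum_i\omega_i\operatorname{dist}(s,Q_i^c).$$

This function is 1-Lipschitz and bounded by $h/2$. A rollout with executed input $\tilde u$ reveals a sign $Y$ of mean $a_\omega(s)$, and its residual is $y=(Y-\sin\tilde u)/2$. Then

$$V(s,u)=\tfrac18\big(a_\omega(s)-e^{-1/2}\sin u\big)^2+\tfrac12u^2 .$$

We have $1/2\le V''\le2$ and $V'(0)=-e^{-1/2}a_\omega/4$, and the plant belongs to the class. Any input with $u\,a_\omega(s)\le0$ has $V(u)\ge V(0)$. Its excess cost is therefore at least $V'(0)^2/4=a_\omega(s)^2/(64e)$.

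Flipping $\omega_i$ changes the law of one rollout from $Q_i$ by relative entropy at most $h^2$, and it affects no other rollout. By the chain rule, the relative entropies between the complete data laws sum over $i$ to at most $Nh^2$. By Pinsker's and Jensen's inequalities, the total variation distances average over $i$ to at most $\sqrt{Nh^{d+2}/2}\le1/2$.

For a state in $Q_i$, the probabilities of a wrong sign under $\omega$ and under its flip sum to at least one minus that distance. Also, $\int_{Q_i}a_\omega^2=c_d'h^{d+2}$ for every $i$. Averaged over $\omega$, the excess cost is thus at least $c_d'h^2/(256e)\ge c_dN^{-2/(d+2)}$. ∎
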